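# The exact cost of Gaussian receivers for thermal energies with known background

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far Gaussian operations can improve on heterodyne detection in estimating high-order energies of thermal light. A receiver may store and mix copies, use squeezed ancillas, measure partially, and feed outcomes forward for any finite number of rounds. For one thermal mode of occupation $s$, we prove that its Fisher information per copy is at most

$$\frac1{s(1+s)}-\frac{\log(1+2s)}{2s^2(1+s)^2}.$$

Passive optics and homodyne detection attain this value as the number of copies grows. At every positive occupation it strictly exceeds the information of every Gaussian measurement without feedforward. We then obtain the exact large-degree, worst-polynomial minimax relative risk of Gaussian receivers for sources above a known spectral floor, along arbitrary known sequences of floors, attenuations, backgrounds and finite dimensions. The saving over heterodyne is a factor strictly between one and two. Quantum consistency can coexist with the collapse of every Gaussian receiver exactly when the output occupation floor tends to zero.

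**Keywords.** Thermal Gaussian states; Gaussian measurements; feedforward; thermometry; minimax risk.
**MSC 2020.** 62C20, 62L05, 81P50.

## 1 Introduction

A Gaussian receiver need not measure a beam all at once. It can detect a small part, learn where the random amplitude of the remainder points, and measure that direction with less noise. We find exactly how much this freedom is worth for thermal light.

The setting is that of Schubr [13]. One observes $N$ copies of a thermal state with occupation covariance

$$B=\eta A+B_0,\qquad A\succeq aI_d,$$

and estimates a degree-$n$ energy of the unknown source $A$ under relative squared loss. Put $c=\eta a$, $b=\|B_0\|$ and $s_0=c+b$. That paper proves that, as $n\to\infty$, the minimax risk tends to $1-e^{-\lambda}$ when $\Gamma n^2/N\to\lambda$. The coefficients for unrestricted measurements and for standard heterodyne are

$$\Gamma_Q=\frac{s_0(1+s_0)}{c^2},\qquad \Gamma_H=\frac{(1+s_0)^2}{c^2}.$$

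It does not say how much of the gap can be closed with Gaussian equipment.

We prove that the class of all Gaussian receivers obeys the same law with a third coefficient,

$$\Gamma_G=\frac1{c^2\,\mathcal I(s_0)},\qquad \mathcal I(s)=\frac1{s(1+s)}-\frac{\log(1+2s)}{2s^2(1+s)^2}.\tag{1}$$

The lower bound reduces any receiver to a classical sensing problem with one symplectic constraint. A log-determinant potential then bounds every adaptive path. The matching receiver peels the beam in thin slices. A pilot measurement extends it to arbitrary dimension by finding a bounded number of modes that carry almost all of the estimator's variance.

**Earlier work and what is added.** Cenni, Lami, Acín and Mehboudi [2] showed that the best fixed Gaussian thermometer for one thermal mode is homodyne or heterodyne. They conjectured that joint Gaussian measurements do no better, and proved special cases. Liu, Wang and Ma [9] show that a joint Gaussian measurement of two independent modes can beat separate ones. For identical thermal modes, fixed joint measurements give no gain (Section 6.1), so the gain here requires feedforward. The lower bounds for adaptive Gaussian tomography in [4, 5] concern orders of growth. We know of no earlier determination of the optimal constant with feedforward.

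Steering a homodyne detector by a heterodyne record appears in [11, 12]. Concentrating a conditional displacement into one mode appears in [14]. Those schemes use an entangled idler, whereas ours repeatedly uses a slice of the thermal beam as its own reference. The extension to arbitrary dimension uses randomized range finding [6] and a Hilbert–Schmidt de Finetti estimate. Jeronimo, Wu and Xu [8] proved such an estimate for two bosonic sites. We prove the many-site form that we need by the conditioning method of [1].

Section 2 defines the receivers and states the results. Section 3 builds the receiver, and Section 4 proves its optimality. Section 5 establishes the critical law, and Section 6 gives consequences and examples.

## 2 Receivers and main conclusions

Let $\rho_B$ be the mixture of coherent states with amplitude $Z\sim\mathrm{CN}(0,B)$. For a nonzero homogeneous holomorphic polynomial $f$ of degree $n$, put $F_f(A)=\mathbb E|f(Z)|^2$ with $Z\sim\mathrm{CN}(0,A)$. The quantities $f$, $a>0$, $0<\eta\le1$ and $B_0\succeq0$ are known. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

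A *Gaussian receiver* holds all $N$ copies and finitely many vacuum ancilla modes. In each of finitely many rounds it applies a Gaussian unitary to the unmeasured modes, then homodynes and discards some of them. Each choice may depend measurably on earlier outcomes and on an independent random seed. The numbers of ancillas and rounds may depend arbitrarily on $N$. This includes squeezing, Gaussian channels, heterodyne detection and weak Gaussian measurements. Define

$$R_G=\sup_{f\ne0}\ \inf_{\text{Gaussian receiver},\,Y}\ \sup_{A\succeq aI_d}\mathbb E_A\Big(\frac{Y}{F_f(A)}-1\Big)^2,$$

where $Y$ is any real function of the record. The risks $R_Q$ and $R_H$ of [13] use all POVMs and standard heterodyne, respectively. Thus $R_Q\le R_G\le R_H$.

**Theorem 2.1** (Gaussian information limit). *Let $\mathsf P_s$ be the law of the record of any Gaussian receiver applied to $N$ copies of the one-mode state $\rho_s$. For $s>0$ and $0<\delta\le(1+2s)/4$,*

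$$\log\big(1+\chi^2(\mathsf P_{s+\delta}\|\mathsf P_s)\big)\le N\mathcal I(s)\delta^2+\frac{48N\delta^3}{(1+2s)^3}.\tag{2}$$

*In particular, the Fisher information for $s$ is at most $N\mathcal I(s)$. For each fixed $s>0$, its supremum over receivers is $(1-o(1))N\mathcal I(s)$ as $N\to\infty$. Passive optics, homodyne detection and feedforward suffice for this.*

**Theorem 2.2** (Exact critical law for Gaussian receivers). *For each degree $n$, let the known parameters $d_n,a_n,\eta_n,B_{0,n}$ and the budget $N_n\ge1$ be arbitrary. If $n\to\infty$ and*

$$x_{G,n}=\Gamma_{G,n}\frac{n^2}{N_n}\to\lambda\in[0,\infty],$$

*then $R_{G,n}\to1-e^{-\lambda}$.*

We use the integral formula

$$\mathcal I(s)=\frac1{s^2(1+s)^2}\int_0^s\frac{4y(1+y)}{1+2y}\,dy.$$

The substitutions $y=s(1-t)/(1+st)$ and $y=st$ give, respectively,

$$\mathcal I(s)=\int_0^1\omega(t)\,dt,\qquad \omega(t)=\frac{4(1-t)}{(1+st)^3(1+2s-st)},\tag{3}$$

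$$(1+s)^2\,\mathcal I(s)=\int_0^1\frac{4t(1+st)}{1+2st}\,dt.\tag{4}$$

The right side of (4) decreases strictly from $2$ to $1$ as $s$ goes from $0$ to $\infty$. Hence $\mathcal I$ is decreasing, extends continuously with $\mathcal I(0)=2$, and satisfies $1<\Gamma_H/\Gamma_G<2$.

## 3 A peeling receiver and its variance

The gain is already visible with two rounds. Take one mode at $s=1$ and heterodyne half of each copy, obtaining $y\in\mathbb C^N$. This record has Fisher information $N/9$.

Given $y$, the other halves are thermal with occupation $s/(2+s)$ and displacement $sy/(2+s)$. A passive network moves the whole displacement into one quadrature of one mode. Homodyning that quadrature contributes $8N/45+O(1)$, and heterodyning the remaining modes contributes $(N-1)/36$. The total per copy tends to $19/60$, compared with $1/4$ for heterodyne.

The remaining modes are again independent and thermal, so the step can be repeated. We do this for a matrix parameter while keeping exact unbiasedness.

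**Proposition 3.1.** *Fix $r\ge1$, $s>0$ and $\varepsilon>0$. There is a neighborhood $\mathcal U$ of $sI_r$ with the following property. For all large $m$, a receiver using passive optics, homodyne detection and feedforward on $\rho_D^{\otimes m}$ returns a Hermitian matrix $\widehat D$ such that $\mathbb E\widehat D=D$ for every $D\succ0$, and*

$$\mathbb E\,|\operatorname{Tr}X(\widehat D-D)|^2\le\frac{1+\varepsilon}{m\,\mathcal I(s)}\|X\|_2^2\qquad(D\in\mathcal U,\ X\in\mathbb C^{r\times r}).\tag{5}$$

### 3.1 Construction and unbiasedness

Fix an integer $K$ and $0<\kappa<1$. Put $\tau=1/(K+1)$ and $t_j=j\tau$. Condition on the coherent amplitude matrix $Z_1\in\mathbb C^{r\times m}$ of the input. Before stage $j\le K$, the surviving beam has amplitude $\sqrt{1-t_{j-1}}\,Z_j$, where $Z_j$ has $m-(j-1)r$ columns. The stage has three steps.

1. Tap off amplitude $\sqrt\tau Z_j$ and heterodyne it. The rescaled record $Y_j$ is $Z_j$ plus independent $\mathrm{CN}(0,1/\tau)$ entries. Write $Y_j=P_jE_j$, where $P_j=(Y_jY_j^*)^{1/2}$ and $E_jE_j^*=I_r$.

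2. Complete the rows of $E_j$ to an orthonormal basis by rows $E_j'$. Mix the surviving copies so that $Z_j$ becomes $(Z_jE_j^*,\,Z_jE_j'^*)$. Put $Z_{j+1}=Z_jE_j'^*$.

3. Expand the $r^2$ modes carrying $Z_jE_j^*$ in an orthonormal basis of Hermitian matrices. Split each mode in the intensity ratio $(1-\kappa):\kappa$. Homodyne the real quadrature of the first part and the imaginary quadrature of the second.

The rescaled record of the last step is

$$W_j=Z_jE_j^*+G_j+iG_j'.$$

Here $G_j$ and $G_j'$ are independent centered Hermitian Gaussian matrices. Their coordinates are independent, with variances $[4(1-\kappa)(1-t_j)]^{-1}$ and $[4\kappa(1-t_j)]^{-1}$. Set

$$S_j=\tfrac12(W_jP_j+P_jW_j^*),\qquad S_j'=W_jW_j^*-\mathbb E(G_j^2+G_j'^2).$$

Since $E_j^*P_j=Y_j^*$, we have

$$\mathbb ES_j=\mathbb EZ_jZ_j^*,\qquad \mathbb ES_j'=\mathbb EZ_jZ_j^*-\mathbb EZ_{j+1}Z_{j+1}^*.$$

For any weights with $g_0=1$ and $g_K=0$, telescoping shows that

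$$\widehat D=\frac1m\sum_{j=1}^K\big[(g_{j-1}-g_j)S_j+g_jS_j'\big]\tag{6}$$

has mean $D$.

### 3.2 Variance

Put $D_j=D(I+t_jD)^{-1}$. Suppose that $Z_j$ is independent of the earlier records and has independent $\mathrm{CN}(0,D_{j-1})$ columns. Gaussian conditioning gives

$$Z_j=\tau D_jY_j+N_j,$$

where $N_j$ is independent of $Y_j$ and has independent $\mathrm{CN}(0,D_j)$ columns. Since $Y_jE_j'^*=0$, we get $Z_{j+1}=N_jE_j'^*$, which is independent of $(Y_j,W_j)$.

By induction the summands in (6) are independent. Moreover, $P_j^2$ is complex Wishart with covariance $D_{j-1}+I/\tau$, and

$$W_j=\tau D_jP_j+H_j.$$

The matrix $H_j$ is centered Gaussian and independent of $P_j$, and its law does not depend on $m$.

It suffices to treat Hermitian $X$ with $\|X\|_2=1$, because both sides of (5) add over Hermitian and anti-Hermitian parts. Each summand of (6) consists of a term linear in $P_j^2$, an uncorrelated term bilinear in $(H_j,P_j)$, and a term of bounded variance. Also $P_j/\sqrt m\to(D_{j-1}+I/\tau)^{1/2}$ in $L^2$, locally uniformly in $D$.

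Thus $m\operatorname{Var}\operatorname{Tr}X\widehat D$ converges to a continuous limit, uniformly in $X$ and locally uniformly in $D$. At $D=sI$, write $u(t)=s/(1+st)$, $u_j=u(t_j)$ and $p_j=u_{j-1}+1/\tau$. The limit there is

$$\sum_{j=1}^K\Big[\tau^2u_j^2p_j^2\,(g_{j-1}-g_j+\tau u_jg_j)^2+p_j\,(g_{j-1}-g_j+2\tau u_jg_j)^2\Big(\frac{u_j}2+\frac1{4(1-\kappa)(1-t_j)}\Big)\Big].$$

Take $g_j=(1+st_j)^2\phi(t_j)$, where $\phi$ is smooth, $\phi(0)=1$, and $\phi$ vanishes near $1$. The first term in each bracket is $O(\tau^2)$. For the second,

$$g_{j-1}-g_j+2\tau u_jg_j=-\tau(1+st_j)^2\phi'(t_j)+O(\tau^2).$$

Letting $K\to\infty$ and then $\kappa\to0$, the sum tends to

$$\int_0^1(1+st)^4\phi'(t)^2\Big(\frac{u(t)}2+\frac1{4(1-t)}\Big)dt=\int_0^1\frac{\phi'(t)^2}{\omega(t)}\,dt.$$

Choose $-\phi'$ proportional to $\omega$ times a smooth cutoff near $t=1$. By (3), the integral can be made arbitrarily close to $1/\mathcal I(s)$. Fixing suitable $\phi,K,\kappa$, and then using continuity in $D$, proves Proposition 3.1. □

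## 4 Optimality among all Gaussian receivers

In this section each vacuum quadrature has variance one. Put $\theta=2s$ and $\nu=1+\theta$. Let $\Omega$ be the standard symplectic matrix, and write $X^\circ=\Omega X\Omega^T$. This involution preserves traces, determinants, products and positive order.

### 4.1 Reduction to constrained linear sensing

**Lemma 4.1.** *The record of a Gaussian receiver on $\rho_s^{\otimes N}$ is a parameter-independent function of its seed and of observations*

$$y_t=h_t^Tz+\xi_t,\qquad t=1,\dots,T.$$

*Here $z\sim N(0,\theta I_{2N})$, the $\xi_t$ are independent standard normals independent of $z$, and $h_t$ is determined by the seed and $y_1,\dots,y_{t-1}$. On every path, the matrices $Q_t=\sum_{i\le t}h_ih_i^T$ satisfy*

$$Q_T+Q_T^\circ=I.\tag{7}$$

*Proof.* Let $T$ count all input and ancilla modes. Homodyne any modes left at the end, and list the measurements one at a time.

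Up to a known shift, the $t$th measured quadrature is a linear combination of the $2T$ initial quadratures. Its coefficient vector $a_t$ is determined by the past. These vectors are linearly independent, and they are symplectically orthogonal because the measured quadratures commute. Gram–Schmidt makes them orthonormal through an invertible recoding of the record. The vectors $a_t,\Omega a_t$ then form an orthonormal basis of $\mathbb R^{2T}$.

Gaussian unitaries transport Wigner functions, and homodyne detection conditions them (see also [10]). So the record has the law of these linear forms evaluated at one sample of the initial Wigner function. That sample is $(z,0)+w$ with $w\sim N(0,I_{2T})$.

Given $z$ and the past, $\xi_t=a_t^Tw$ is standard normal, since $a_t$ is orthogonal to its predecessors. Let $h_t$ consist of the first $2N$ coordinates of $a_t$. Restricting the identity $\sum_t\big(a_ta_t^T+(a_ta_t^T)^\circ\big)=I$ to those coordinates gives (7). □

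By data processing it suffices to bound this full record. Put

$$J_t=Q_t(I+\theta Q_t)^{-1},\qquad v_t=(I+\theta Q_t)^{-1}\sum_{i\le t}y_ih_i.$$

The posterior law of $z$ at time $t$ is $N(\theta v_t,\ \theta I-\theta^2J_t)$. Hence, given the past, $v_t-v_{t-1}$ is centered Gaussian with covariance $J_t-J_{t-1}$.

Integrating out $z$ gives the likelihood relative to independent standard normal observations:

$$L_\theta=\det(I+\theta Q_T)^{-1/2}\exp\big(\tfrac\theta2\,v_T^T(I+\theta Q_T)v_T\big).$$

With $J_T$ and $v_T$ evaluated at $\theta$, it follows that

$$\Big(\frac{L_{\theta+\epsilon}}{L_\theta}\Big)^2=\frac{\exp\big(\epsilon\,v_T^T(I+\epsilon J_T)^{-1}v_T\big)}{\det(I+\epsilon J_T)}.\tag{8}$$

Constraint (7) also limits what can still be learned at time $t$. Put $\bar Q_t=I-Q_t^\circ$ and $\bar J_t=\bar Q_t(I+\theta\bar Q_t)^{-1}$. Interpolate $Q_t$ linearly between integer times, and define $J_t,\bar J_t$ there by the same formulas. The map $Q\mapsto Q(I+\theta Q)^{-1}$ is operator monotone. Therefore $J_t$ increases, $\bar J_t$ decreases, and

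$$0\preceq J_t\preceq J_T=\bar J_T\preceq\bar J_t\preceq\nu^{-1}I.\tag{9}$$

### 4.2 A bound along every path

**Lemma 4.2.** *On every path,*

$$\int_0^T\operatorname{Tr}\big[(\bar J-J)\,dJ\big]\le\frac{N\,\mathcal I(s)}4.$$

*Proof.* Put

$$V=\nu I-(\nu^2-1)J=\big(I+\theta(I-Q)\big)(I+\theta Q)^{-1},\qquad W=V^\circ.$$

Both matrices are positive definite, and $V$ decreases from $\nu I$. Replacing $Q$ by $\bar Q$ turns $V$ into $W^{-1}$. So

$$(\nu^2-1)^2\operatorname{Tr}\big[(\bar J-J)\,dJ\big]=\operatorname{Tr}\big[(V-W^{-1})(-dV)\big].$$

Consider the potential

$$\Phi(V)=\tfrac12\operatorname{Tr}V^2-\log\det V-\tfrac12\operatorname{Tr}(V^{-1}V^\circ).$$

Using $\operatorname{Tr}(V^{-1}dV^\circ)=\operatorname{Tr}(W^{-1}dV)$, we find

$$\begin{aligned}\nabla\Phi&=V-V^{-1}+\tfrac12V^{-1}WV^{-1}-\tfrac12W^{-1}\\&=V-W^{-1}+\tfrac12(V^{-1}-W^{-1})W(V^{-1}-W^{-1})\ \succeq\ V-W^{-1}.\end{aligned}$$

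Since $-dV\succeq0$, the integral of $\operatorname{Tr}[(V-W^{-1})(-dV)]$ is at most the total decrease of $\Phi$.

Initially $\Phi=N(\nu^2-1-2\log\nu)$. At time $T$ we have $W=V^{-1}$. Hence $\det V=1$ and $\operatorname{Tr}V^{-1}W=\operatorname{Tr}W^2=\operatorname{Tr}V^2$, so $\Phi=0$. Dividing by $(\nu^2-1)^2=16s^2(1+s)^2$ proves the lemma. □

### 4.3 An exponential supermartingale

*Proof of Theorem 2.1.* Put $\epsilon=2\delta\le\nu/2$ and

$$M_t=I+2\epsilon J_t-\epsilon\bar J_t,\qquad M_t'=I+2\epsilon J_{t-1}-\epsilon\bar J_t.$$

At integer times these matrices are determined before $y_t$ is observed, and $M_t'\succeq M_{t-1}\succeq I/2$. A Gaussian integral gives

$$\mathbb E\big[e^{\epsilon v_t^TM_t^{-1}v_t}\mid\text{past}\big]=\Big(\frac{\det M_t}{\det M_t'}\Big)^{1/2}e^{\epsilon v_{t-1}^T(M_t')^{-1}v_{t-1}}.$$

It follows that

$$e^{\epsilon v_t^TM_t^{-1}v_t}\prod_{i\le t}\Big(\frac{\det M_i'}{\det M_i}\Big)^{1/2}$$

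is a supermartingale starting at one. Since $M_T=I+\epsilon J_T$, equation (8) bounds $\log(1+\chi^2)$ by the supremum over paths of

$$\mathcal D=\frac12\sum_{t=1}^T\log\frac{\det M_t}{\det M_t'}-\log\det(I+\epsilon J_T).$$

On $[t-1,t]$ we have $\bar J_t\preceq\bar J$. Writing $M=I+2\epsilon J-\epsilon\bar J$ along the interpolated path, we obtain

$$\frac12\log\frac{\det M_t}{\det M_t'}=\epsilon\int_{t-1}^t\operatorname{Tr}\big[(I+2\epsilon J-\epsilon\bar J_t)^{-1}dJ\big]\le\epsilon\int_{t-1}^t\operatorname{Tr}\big[M^{-1}dJ\big].$$

The resolvent identity now gives

$$\mathcal D\le\epsilon^2\int_0^T\operatorname{Tr}\big[M^{-1}(\bar J-J)(I+\epsilon J)^{-1}dJ\big].$$

By (9),

$$\|M^{-1}-I\|\le\frac{2\epsilon}\nu,\qquad \|(I+\epsilon J)^{-1}-I\|\le\frac\epsilon\nu,\qquad \|\bar J-J\|\le\frac1\nu,\qquad \operatorname{Tr}J_T\le\frac{2N}\nu.$$

Removing the two inverse factors therefore costs at most $6N(\epsilon/\nu)^3$. Lemma 4.2 yields (2).

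Dividing by $\delta^2$ and applying Fatou's lemma gives the Fisher information bound. For attainment, Proposition 3.1 with $r=1$ supplies an unbiased estimator of variance at most $(1+\varepsilon)/(N\mathcal I(s))$. All moments of this estimator and of the score are locally bounded in $s$. The Cramér–Rao inequality thus gives information at least $N\mathcal I(s)/(1+\varepsilon)$. □

## 5 The uniform critical law

We now prove Theorem 2.2, suppressing the index $n$ on known parameters.

### 5.1 Lower bound

As in [13], let $u$ be a unit top eigenvector of $B_0$, and take

$$f(z)=(u^*z)^n,\qquad A=aI+a(x-1)uu^*,\qquad x\ge1.$$

The target is proportional to $x^n$, and mode $u$ has occupation $b+cx$. The other modes are in an independent, known Gaussian state and count as ancillas.

Fix a finite $\tau$ with $0<\tau\le\lambda$ and an integer $\ell$. Put $x_j=e^{j\tau/n}$ for $0\le j\le\ell$. Consecutive targets satisfy $F_{j+1}=e^\tau F_j$, and consecutive occupations differ by $(1+o(1))c\tau/n$. Because $\mathcal I$ is decreasing and $\mathcal I(s_0)\ge(1+s_0)^{-2}$, inequality (2) gives

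$$1+\chi^2(\mathsf P_{j+1}\|\mathsf P_j)\le\exp\big((1+o(1))\tau^2/x_G\big)\le e^{\tau+o(1)}.$$

We chain the Chapman–Robbins argument [3]. Consider any decision with risk at most one, so that $m_j=\mathbb E_jY/F_j\in[0,2]$. Cauchy–Schwarz gives

$$e^{2\tau}m_{j+1}^2\le e^{\tau+o(1)}\,\mathbb E_j(Y/F_j)^2.$$

The risk at $x_j$ is therefore at least $1-2m_j+e^{\tau-o(1)}m_{j+1}^2$. Averaging over $j<\ell$, shifting the index in the linear term and completing the square, we get

$$R_G\ge1-e^{-\tau+o(1)}-4/\ell.$$

Let $n\to\infty$, then $\ell\to\infty$, then $\tau\uparrow\lambda$. This proves the lower bound, including the case $\lambda=\infty$.

### 5.2 Reduction and product statistics

We use from [13, Theorem 2.1] that $R_H\le1-\exp(-\Gamma_Hn^2/N)$. With (4), this gives the upper bound when $\lambda\in\{0,\infty\}$ or $s_0\to\infty$. Passing to subsequences, we may assume

$$s_0\to s_*<\infty,\qquad \frac{n^2}{Nc^2}\to\beta=\lambda\,\mathcal I(s_*)\in(0,\infty).$$

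Fix $s>s_*$. By random displacements, the receiver adds noise of known covariance $(s-c)I-B_0\succeq0$. With $C=\eta A$, the covariance becomes

$$B=C+(s-c)I,\qquad sI\preceq B\preceq(s/c)C.$$

It suffices to estimate $F=F_f(C)=\eta^nF_f(A)$ with limiting risk at most $1-e^{-\beta/\mathcal I(s)}$, and then let $s\downarrow s_*$.

Fix a small $\varepsilon>0$. Below, all estimates are uniform in $f$, $A$ and $d$. Constants in $O(\cdot)$ depend only on $s,\varepsilon,\beta$, and $o(1)$ refers to $n\to\infty$ with all auxiliary parameters fixed.

Wick's formula gives $F=\langle\varphi,C^{\otimes n}\varphi\rangle$ for a known symmetric tensor $\varphi$. Let $R_k$ be the $k$-site marginal of the unit vector $\psi=(C^{1/2})^{\otimes n}\varphi/\sqrt F$. Put

$$L=(c/s)^{1/2}B^{1/2}C^{-1/2}\preceq I,\qquad T_k=L^{\otimes k}R_kL^{\otimes k}.$$

To an unbiased estimate $\widehat B$ of $B$, associate

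$$\widehat C=\widehat B-(s-c)I,\qquad \Xi=(s/c)\,B^{-1/2}(\widehat B-B)B^{-1/2},$$

so that $C^{-1/2}\widehat CC^{-1/2}=I+L\Xi L$.

Take $n$ independent such estimates. Suppose that $n\,\mathbb E|\operatorname{Tr}X\Xi_i|^2\le\langle X,\Sigma X\rangle$ for all complex matrices $X$, where $\Sigma$ is a positive operator on matrices. With $\Xi_S=\bigotimes_{i\in S}\Xi_i$, the *product statistic* satisfies

$$\widehat F=\langle\varphi,(\widehat C_1\otimes\dots\otimes\widehat C_n)\varphi\rangle=F\sum_{S\subseteq[n]}\operatorname{Tr}(T_{|S|}\Xi_S).$$

The terms are orthogonal in $L^2$, and covariance forms multiply under independent tensor products. So $\widehat F$ is unbiased, and

$$\mathbb E\Big|\frac{\widehat F}F-1\Big|^2\le\sum_{k=1}^n\frac{\langle T_k,\Sigma^{\otimes k}T_k\rangle}{k!}.\tag{10}$$

A *heterodyne estimate* will mean the sample covariance of $m'=\lfloor\varepsilon N/n\rfloor$ heterodyne records, minus $I$. Note that $m'\to\infty$. Since $B+I\preceq(1+1/s)B$, for large $n$ it obeys

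$$\mathbb E|\operatorname{Tr}X\Xi|^2\le\frac{(1+s)^2}{c^2m'}\|X\|_2^2\le\frac hn\|X\|_2^2,\qquad h=\frac{2(1+s)^2\beta}\varepsilon.\tag{11}$$

### 5.3 Finding the informative modes

We use Gaussian hypercontractivity [7, Chapter 5]: a polynomial of degree $q$ in Gaussian variables has $L^4$ norm at most $3^{q/2}$ times its $L^2$ norm. Minkowski's inequality extends this to Hilbert-valued polynomials. Hölder's inequality then bounds the $L^2$ norm by $3^q$ times the $L^1$ norm.

**Lemma 5.1.** *There is a probability measure $\mu$ on positive semidefinite matrices of trace at most one such that $T_1=\int\sigma\,d\mu$ and*

$$\Big\|T_k-\int\sigma^{\otimes k}d\mu\Big\|_2\le\frac{10^k}{\sqrt n}\qquad(1\le k\le n).$$

*Proof.* Since $L$ is a contraction, it suffices to treat $R_k$. The bound is trivial for $k>n/2$.

Measure the sites of $\psi$ successively with the POVM $gg^*$, where $g\sim\mathrm{CN}(0,I)$. Let $\sigma_j$ be the conditional state of the last site after $j$ measurements. This is a martingale with $\|\sigma_j\|_2\le1$. If $j$ is uniform on $\{0,\dots,\lfloor n/2\rfloor\}$ and $l\le n/2$, orthogonality of increments gives

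$$\mathbb E\|\sigma_{j+l-1}-\sigma_j\|_2^2\le2l/n.$$

Given the first $j$ outcomes, let $\varrho_l$ be the state of $l$ unmeasured sites, and put $\Delta_l=\varrho_l-\varrho_{l-1}\otimes\sigma_j$. For $\mathbf g=g_1\otimes\dots\otimes g_{l-1}$ with independent standard complex Gaussian factors, Bayes' rule gives

$$\mathbb E\big[\|\sigma_{j+l-1}-\sigma_j\|_2\mid\text{past}\big]=\mathbb E_{\mathbf g}\|\langle\mathbf g|\Delta_l|\mathbf g\rangle\|_2.$$

The inequality $\mathbb E|g^*Xg|^2\ge\|X\|_2^2$ tensorizes, so $\mathbb E_{\mathbf g}\|\langle\mathbf g|\Delta_l|\mathbf g\rangle\|_2^2\ge\|\Delta_l\|_2^2$. Hypercontractivity in degree $2(l-1)$ then gives

$$\mathbb E\|\Delta_l\|_2\le9^{l-1}\sqrt{2l/n}.$$

Finally, $R_k=\mathbb E\varrho_k$ and $\|\varrho_k-\sigma_j^{\otimes k}\|_2\le\sum_{l=2}^k\|\Delta_l\|_2$. Take $\mu$ to be the law of $\sigma_j$. □

From independent heterodyne estimates, form the observable matrix

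$$\widehat G=\operatorname{Tr}_{2,\dots,n}\big[|\varphi\rangle\langle\varphi|\,(I\otimes\widehat C_2\otimes\dots\otimes\widehat C_n)\big].$$

For a fixed integer $r$, take $r$ further heterodyne records $z_1,\dots,z_r$ and put $\mathcal V=\operatorname{span}\{\widehat Gz_l\}$. The receiver knows $\mathcal V$. For the analysis, let $P$ be the orthogonal projection onto $B^{1/2}\mathcal V$, and put

$$\zeta=\|P^\perp T_1P^\perp\|.$$

Also let $\widetilde F$ be the product statistic of $n$ further heterodyne estimates.

**Lemma 5.2.** *For fixed $r\ge1$ and $\alpha>0$,*

$$\mathbb E\zeta\le O(r^{-1/8})+o(1),\qquad \mathbb E(\widetilde F/F)^2\le e^h,\qquad \Pr(\widetilde F<\alpha F)\le O(\alpha)+o(1).$$

*Proof.* Expanding as in (10),

$$\widehat T:=\frac c{sF}B^{1/2}\widehat GB^{1/2}=\sum_{S\subseteq\{2,\dots,n\}}\operatorname{Tr}_S\big[T_{|S|+1}(I\otimes\Xi_S)\big].$$

Put $\xi_i=\operatorname{Tr}\sigma\Xi_i$ and $w(\sigma)=\prod_{i=2}^n(1+\xi_i)$. Applying (11) entrywise, together with Lemma 5.1, gives

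$$\mathbb E\|\widehat T\|_2^2\le e^h,\qquad \mathbb E\Big\|\widehat T-\int\sigma\,w(\sigma)\,d\mu\Big\|_2^2\le\sum_{k\ge0}\frac{h^k100^{k+1}}{k!\,n}=O(1/n).\tag{12}$$

*The subspace captures $\widehat T$.* The range of $P$ is spanned by $\mathsf Ag_1,\dots,\mathsf Ag_r$, where $\mathsf A=\widehat T(I+B^{-1})^{1/2}$ and the $g_l$ are independent standard complex Gaussians. Let $\mathsf A_l$ be $\mathsf A$ with the first $l$ of these directions projected out on the left. Condition on $\mathsf A$ and $\mathsf A_l\ne0$. Cauchy–Schwarz gives

$$\mathbb E\big(\|\mathsf A_l\|_2^2-\|\mathsf A_{l+1}\|_2^2\big)=\mathbb E\frac{\|\mathsf A_l^*\mathsf A_lg\|^2}{\|\mathsf A_lg\|^2}\ge\frac{(\mathbb E\|\mathsf A_l^*\mathsf A_lg\|)^2}{\|\mathsf A_l\|_2^2}\ge\frac\pi4\,\frac{\|\mathsf A_l\|^4}{\|\mathsf A\|_2^2}.$$

The norms $\|\mathsf A_l\|$ decrease, so summing yields $\mathbb E[\|\mathsf A_r\|^4\mid\mathsf A]\le4\|\mathsf A\|_2^4/(\pi r)$. Hence

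$$\mathbb E\|P^\perp\widehat T\|=O(r^{-1/4}).\tag{13}$$

*The weights are rarely small.* Fix $\sigma$. The $\xi_i$ are real, independent and centered, with variance at most $h/n$. Their fourth moments are $O(n^{-2})$ by hypercontractivity. So all $\xi_i\ge-\frac12$ except with probability $O(1/n)$. Since $\mathbb Ew^2\le e^h$, the negative part of $w$ satisfies $\mathbb Ew_-=O(n^{-1/2})$.

For $\xi\ge-\frac12$ we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$, and the right side is positive for every real $\xi$. Independence and Markov's inequality give

$$\Pr(w<t)\le e^{2h}t+O(1/n)\qquad(t>0).$$

*Conclusion.* For every $t>0$,

$$1\le t^{-1}(w+w_-)+\mathbf 1\{w<t\}.\tag{14}$$

Multiply by $P^\perp\sigma P^\perp\succeq0$ and integrate over $\mu$. By (12) and (13),

$$\mathbb E\zeta\le O(t^{-1}r^{-1/4}+t)+o(1).$$

Taking $t=r^{-1/8}$ proves the first claim. The second follows from (10) and (11).

For the third, define $w$ from the $n$ factors of $\widetilde F$. As in (12), $\widetilde F/F-\int w\,d\mu\to0$ in $L^2$. Integrating (14) with $t=4\alpha$ gives

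$$\int w\,d\mu\ge4\alpha\big(1-\mu\{w<4\alpha\}\big)-\int w_-\,d\mu.$$

The last integral tends to zero in probability. Also $\mu\{w<4\alpha\}\le\frac12$ except with probability $O(\alpha)+o(1)$. □

### 5.4 The final estimator

Use one more heterodyne estimate to learn the form $v\mapsto v^*Bv$ on $\mathcal V$. Since $\dim\mathcal V\le r$ and $m'\to\infty$, its relative error tends to zero in probability.

Choose a matrix $U$ whose columns are a basis of $\mathcal V$ with estimated Gram matrix $sI$. If the estimated form is not positive definite, use any basis. Then divide $U$ by $\max(1,\|U\|)$. This divisor tends to one in probability, because $U^*U\preceq U^*BU/s$.

Now $U$ is a contraction, so a passive lossy network maps $\rho_B$ to $\rho_D$ with $D=U^*BU$. There is a pilot event $\mathcal G$, of probability $1-o(1)$ and independent of $\widetilde F$, on which $D=sI+o(1)$.

Next form $n$ independent batches. In each, apply Proposition 3.1 to $m=\lfloor(1-6\varepsilon)N/n\rfloor$ copies of $\rho_D$, and take three heterodyne estimates $\widehat B^{(0)},\widehat B^{(1)},\widehat B^{(2)}$. The whole procedure uses $nm+5nm'+r\le N$ copies. The batch estimate is

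$$\widehat B=\widehat B^{(0)}+s^{-2}\,\widehat B^{(1)}U\big(\widehat D-U^*\widehat B^{(0)}U\big)U^*\widehat B^{(2)}.$$

Given the pilot it is unbiased, since the middle factor is centered and independent of the outer ones.

Work on $\mathcal G$. Put $\Lambda=s^{-1/2}B^{1/2}U$, so that $\Lambda^*\Lambda=I+o(1)$ and $\Lambda\Lambda^*=P+o(1)$ in operator norm. Put also

$$\Theta_i=B^{-1/2}\widehat B^{(i)}B^{-1/2},\qquad X'=\Lambda^*\Theta_2X\Theta_1\Lambda.$$

The normalized error of the batch satisfies

$$\operatorname{Tr}X\Xi=\operatorname{Tr}\big[(X-\Lambda X'\Lambda^*)\,\Xi^{(0)}\big]+c^{-1}\operatorname{Tr}\big[X'(\widehat D-D)\big].$$

Given $X'$, the two terms are independent and centered.

For any fixed matrix $X_0$, the first inequality in (11), applied entrywise, gives

$$\mathbb E\|X_0(\Theta_i-I)\Lambda\|_2^2=O(r/m')\,\|X_0\|_2^2.$$

Applying this on each side of $X$ shows that $\mathbb E\|X'-\Lambda^*X\Lambda\|_2^2=o(1)\|X\|_2^2$. Therefore (5) and (11) give, for large $n$,

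$$n\,\mathbb E|\operatorname{Tr}X\Xi|^2\le\gamma\|PXP\|_2^2+(h+\gamma)\|X-PXP\|_2^2,\qquad \gamma=\frac{(1+2\varepsilon)\beta}{(1-6\varepsilon)\,\mathcal I(s)}.$$

Since $\|T_k\|_2\le1$, inequality (10) bounds the conditional relative variance of the product statistic $\widehat F$ of these batches by

$$e^\gamma-1+\sum_{k=1}^n\frac{(h+\gamma)^k}{k!}\,\|T_k-P^{\otimes k}T_kP^{\otimes k}\|_2^2.\tag{15}$$

To bound the sum, let $\sigma,\sigma'$ lie in the support of $\mu$. Cauchy–Schwarz gives $|\operatorname{Tr}\sigma P^\perp\sigma'|^2\le\operatorname{Tr}(\sigma P^\perp\sigma'P^\perp)$. Hence

$$\Big\|(P^\perp\otimes I)\int\sigma^{\otimes k}d\mu\Big\|_2^2=\iint\operatorname{Tr}(\sigma P^\perp\sigma')(\operatorname{Tr}\sigma\sigma')^{k-1}d\mu\,d\mu\le\|P^\perp T_1P^\perp\|_2\le\zeta^{1/2}.$$

Inserting the $2k$ projections one at a time and using Lemma 5.1,

$$\|T_k-P^{\otimes k}T_kP^{\otimes k}\|_2\le2k\zeta^{1/4}+10^k/\sqrt n.$$

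The sum in (15) is thus $O(\zeta^{1/2}+1/n)$. So on $\mathcal G$, the decision $Y_0=e^{-\gamma}\operatorname{Re}\widehat F$ has conditional risk at most $1-e^{-\gamma}+O(\zeta^{1/2}+1/n)$.

Finally, let $Y$ be $Y_0$ clipped to the interval $[0,\max(\widetilde F,0)/\alpha]$. There are three cases.

- On $\mathcal G$ with $\widetilde F\ge\alpha F$, the interval contains $F$, so clipping cannot increase the loss.
- If $\widetilde F<\alpha F$, the loss is at most one.
- Off $\mathcal G$, the loss is at most $1+\widetilde F^2/(\alpha F)^2$. By independence this case contributes $o(1)$.

Lemma 5.2 now gives

$$\limsup_nR_G\le1-e^{-\gamma}+O(r^{-1/16}+\alpha).$$

Let $r\to\infty$ and $\alpha\to0$, then $\varepsilon\to0$, then $s\downarrow s_*$. The exponent $\gamma$ tends to $\lambda$, which proves Theorem 2.2. □

## 6 The Gaussian boundary and worked examples

The three critical budgets compare as

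$$\frac{\Gamma_Q}{\Gamma_G}=1-\frac{\log(1+2s_0)}{2s_0(1+s_0)},\qquad \frac{\Gamma_H}{\Gamma_G}=1+\frac1{s_0}-\frac{\log(1+2s_0)}{2s_0^2}\in(1,2).$$

Thus $\Gamma_Q<\Gamma_G<\Gamma_H$ at every positive occupation. For bright light, the relative excess over the quantum cost falls from $1/s_0$ for heterodyne to $(1+o(1))\log(2s_0)/(2s_0^2)$. For dim light, the saving tends to a factor of two.

The quantum law of [13] states that $R_Q\to1-e^{-\lambda}$ whenever $\Gamma_Qn^2/N\to\lambda\in[0,\infty]$. Together with Theorem 2.2, it shows that a budget sequence with $R_Q\to0$ and $R_G\to1$ exists exactly when $\Gamma_G/\Gamma_Q\to\infty$. Indeed, $N=\lceil n^2\sqrt{\Gamma_Q\Gamma_G}\rceil$ then works, and the converse follows by passing to subsequences. Since

$$\tfrac12(1+1/s_0)<\Gamma_G/\Gamma_Q<1+1/s_0,$$

the condition is $s_0\to0$. The separation found in [13] for heterodyne therefore holds against all Gaussian receivers, with the same boundary.

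### 6.1 Feedforward is necessary

Consider one mode without feedforward, and condition on the seed. Then $Q_T$ is deterministic, and the Fisher information for $s$ is $2\operatorname{Tr}J_T^2$.

The eigenvalues of the final matrix $V$ in Lemma 4.2 occur in pairs $x,1/x$ with $1\le x\le\nu$. A pair contributes a fixed multiple of $(\nu-x)^2+(\nu-1/x)^2$. This is convex in $x+1/x$, so it is largest at an endpoint. The information per copy is therefore at most

$$\max\Big\{\frac1{(1+s)^2},\ \frac2{(1+2s)^2}\Big\},$$

the single-mode optimum of [2].

By (4), $\mathcal I(s)$ strictly exceeds both $(1+s)^{-2}$ and $2/[(1+s)(1+2s)]$, and hence exceeds this maximum. At $s=1/\sqrt2$, where homodyne and heterodyne tie, the ratio is $1+\sqrt2-\log(1+\sqrt2)\approx1.533$.

### 6.2 Critical budgets

The scalar example of [13] has $\eta=1$ and $a=b=1/2$. There

$$\Gamma_Q=8,\qquad \Gamma_G=\frac{32}{4-\log3}\approx11.03,\qquad \Gamma_H=16.$$

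For the three output floors considered in that paper, the asymptotic costs relative to the quantum cost are as follows.

| $s_0$ | $0.01$ | $1$ | $100$ |
|---|---|---|---|
| $\Gamma_H/\Gamma_Q$ | $101$ | $2$ | $1.01$ |
| $\Gamma_G/\Gamma_Q$ | $50.83$ | $1.379$ | $1.00026$ |

**Scope.** The information bound holds at every finite $N$. Its attainment is asymptotic and uses lossless storage and mixing of copies. We do not determine the optimum at fixed $N$, with a fixed number of feedforward rounds, or without storage.
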